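# An analytic theory of overfitting in shallow networks trained with the hinge loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide network trained on a finite dataset first follows its infinite-data dynamics and later overfits. Pellegrini and Biroli solved the first stage for a one-hidden-layer ReLU network, the hinge loss and linearly separable Gaussian data, at infinite width and sample size. We solve both stages, with proofs, at finite width and with $N$ examples in high dimension $d$. The result covers every fixed output scale when $d^{1+\eta}\le N\le d^{3/2-\eta}$. The nodes and the training and test losses are described by a closed system of six ordinary differential equations, in which one new order parameter measures memorization. The infinite-data solution holds for times $o((N/d)^{2/3})$ and fails at times of order $(N/d)^{2/3}$, the scale suggested by its authors' heuristic criterion. On this scale the training loss vanishes to leading order, while the test loss is of order $(d/N)^{1/3}$.

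## 1 Introduction

Mean-field theory describes the training of wide shallow networks through the distribution of their nodes. Explicit solutions are rare, and they usually rely on symmetries that a finite training set destroys. They therefore cannot describe overfitting.

One such solution is due to Pellegrini and Biroli [1]. They train both layers of a ReLU network with the hinge loss on spherically symmetric inputs labeled by a hyperplane. With infinitely many nodes and examples, each node moves along a hyperbola, at a speed fixed by one scalar equation. For finite $N$ they compare the mean gradient with its sampling fluctuation, and conjecture that overfitting starts when the two are equal. The subsequent dynamics is left open.

**Contribution.** We extend this solution to finite width and finite data, through the overfitting phase. In Sec. 2 we give effective equations, which reduce to those of [1] when $d/N=0$. In Sec. 3.1 we state our main theorem: in high dimension, every gradient flow trajectory follows these equations with polynomially small relative error. In Sec. 3.2 we deduce the lifetime of the infinite-data solution and the ratio of training to test loss afterwards. The algorithm is that of [1], with independent Gaussian initialization and no smoothing, regularization or fresh samples. Sec. 4 lists the limitations, and the Appendix contains the proofs.

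**Related works.** Hajjar and Chizat [2] proved that, for odd targets, an infinitely wide ReLU network trained on the population risk behaves as a linear network. General comparisons with the mean-field limit deteriorate exponentially in time [3]. Longer horizons are known under additional stability assumptions [4]. Uniform-in-time bounds are known when the loss decays faster than $t^{-2}$ [5], whereas here it decays as $t^{-1/2}$.

Rigorous dynamical mean-field theory treats $N\propto d$ at bounded width and time [6]. For the square loss, Montanari and Urbani [7] describe the overfitting phase by a non-rigorous analysis of a Gaussian surrogate, and separately prove lower bounds on its onset. For the hinge loss, overfitting has been analyzed for nearly orthogonal data [8], and for leaky ReLU networks with $d\gtrsim N$ and a fixed output layer [9]. Paccolat et al. [10] give scaling arguments at fixed $d$ for a related model. Their lazy-regime exponent $d/(3d-2)$ tends to the value $1/3$ that appears in our test loss. We know of no earlier rigorous solution of the overfitting phase for the model of [1].

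Our memorization term is a dynamical version of the self-induced regularization of high-dimensional kernels [11, 12]. The proof uses the monotonicity argument for convex gradient flows [13], and an energy comparison in the spirit of Sandier and Serfaty [14].

## 2 Effective equations for a finite training set

Let $x_1,\dots,x_N$ be independent standard Gaussian vectors in $\mathbb R^d$. Fix a unit vector $w^*$, and decompose any vector as $v=v^\parallel w^*+v^\perp$. Set $y_n=\operatorname{sign}x_n^\parallel$ and $\xi_n=|x_n^\parallel|$. The network has $M$ nodes $\theta_i=(a_i,w_i)$, whose initial values $(a_i^0,w_i^0)$ have independent standard Gaussian entries.

We write $\langle\cdot\rangle$ for the average over examples, $[\,\cdot\,]$ for the average over nodes, and $\|X\|=[\,|X|^2]^{1/2}$. With $\sigma(z)=z_+$, the output, margins and training loss are

$$F_\theta(x)=\kappa\,[a\,\sigma(w\cdot x)-a^0\sigma(w^0\cdot x)],\qquad z_n=y_nF_\theta(x_n),\qquad \hat L=\langle(1-z)_+\rangle .$$

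This is the model of [1], with $\kappa=\alpha/(h\sqrt d)$ for output scale $\alpha$ and hinge size $h$. After multiplying their time by $\beta/(\alpha\sqrt d)$, gradient flow reads

$$\dot a_i=w_i\cdot G_i,\qquad \dot w_i=a_iG_i,\qquad G_i=\langle u\,y\,\chi_i\,x\rangle .\tag{1}$$

Here $u_n(t)\in\partial\sigma(1-z_n)$ and $\chi_{in}(t)\in\partial\sigma(w_i\cdot x_n)$ are measurable, with $\partial\sigma(0)=[0,1]$. A *solution* is any absolutely continuous path satisfying (1) almost everywhere. This includes the Clarke gradient flows. The derivative of an absolutely continuous function vanishes almost everywhere on each level set, so every solution satisfies the usual identities

$$\frac{d\hat L}{dt}=-\kappa\|\dot\theta\|^2,\qquad a_i^2-|w_i|^2=\text{const}.\tag{2}$$

Let $\lambda=d/N$. The effective equations involve three vectors in $\mathbb R^2$, with initial values $A=(1,0)$, $P=(0,1)$, $B=0$:

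$$\dot A=IP+\frac\lambda4UB,\qquad \dot P=IA,\qquad \dot B=A,\tag{3}$$

where

$$s=\frac\kappa2A\cdot P,\quad m=\frac{\kappa\lambda}4A\cdot B,\quad H=\frac{(1-m)_+}{s},\quad I=\frac{1-e^{-H^2/2}}{\sqrt{2\pi}},\quad U=\operatorname{erf}\frac H{\sqrt2}.$$

We set $H=\infty$ when $s=0$. The number $s$ is the slope of the output along $w^*$. The number $m$ is the extra margin that an unsatisfied example gains from its own contribution to the gradient. The examples predicted to be unsatisfied are those with $\bar u_n(t)=\mathbf 1\{\xi_n<H(t)\}$ equal to one.

Let $t_1$ be the first time at which $s=1$, and $T_*$ the first time at which $m=1$. After $T_*$ the vectors $A$ and $P$ are constant.

Put $\zeta_i=(a_i^0,w_i^{0\parallel})$ and $S_{in}=\operatorname{sign}(w_i^0\cdot x_n^\perp)$. The predicted nodes $\bar\theta_i=(\bar a_i,\bar w_i)$ are

$$\bar a_i=A\cdot\zeta_i,\qquad \bar w_i=w_i^0+\int_0^t\bar a_i\bar G_i\,dt',\qquad \bar G_i=Iw^*+\Gamma_i,\qquad \Gamma_i=\tfrac12\langle\bar u\,y\,S_i\,x^\perp\rangle .\tag{4}$$

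In particular $\bar w_i^\parallel=P\cdot\zeta_i$.

Setting $\lambda=0$ and $\Gamma_i=0$ gives the solution of [1], which we denote by $\theta^{\rm MF}$. It has $A=(\cosh\gamma_0,\sinh\gamma_0)$, $P=(\sinh\gamma_0,\cosh\gamma_0)$ and slope $s_0=\frac\kappa2\sinh2\gamma_0$, with $\dot\gamma_0=I$.

## 3 Analysis of the linearly separable case

### 3.1 Explicit solution for a finite training set

For $\xi$ the absolute value of a standard Gaussian variable, let $\Phi(s,m)=\mathbb E(1-m-s\xi)_+$. For a fresh example $(x,y)$, define the test loss

$$L^{\rm test}=\mathbb E\min\{1,(1-yF_\theta(x))_+\}.$$

The cap at $1$ can only reduce the gap between test and training loss.

**Theorem.** *Fix $\eta>0$ and $K\ge6$, and put $c=\eta/40$. Let $d\to\infty$ with*

$$\kappa\le1,\qquad d^{1+\eta}\le N\le\kappa\,d^{2-\eta},\qquad d^6\le M\le d^K .$$

*Then $T_*\asymp(N/d)^{2/3}$ and $s(T_*)\asymp(N/d)^{1/3}$. With probability $1-o(1)$, every solution of (1) satisfies the following for all $t\le T:=KT_*$.*

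1. *The nodes follow (4):* $\ \|\theta(t)-\bar\theta(t)\|\le d^{-c}|A(t)|$.
2. *The training loss satisfies* $\ |\hat L-\Phi(s,m)|\le d^{-c}/(1+s)$.
3. *If $t\ge t_1$, then*
$$|L^{\rm test}-\Phi(s,0)|\le d^{-c}/s,\qquad \mathbb P(yF_\theta(x)\le0)\le d^{-c}/s,\qquad \mathbb E|F_\theta(x^\perp)|\le d^{-c}.$$

For fixed $\alpha$ and $h$, the condition on $N$ is $d^{1+\eta}\le N\le(\alpha/h)\,d^{3/2-\eta}$.

### 3.2 Mean-field and overfitting regimes

**Corollary.** *Under the same assumptions, the following hold with probability $1-o(1)$.*

1. *If $t=o(T_*)$, then $\|\theta-\theta^{\rm MF}\|=o(e^{\gamma_0})$ and $\hat L=(1+o(1))\Phi(s_0,0)$. If also $t\ge t_1$, then $\hat L/L^{\rm test}\to1$.*
2. *For fixed $b>0$ and $bT_*\le t\le KT_*$, the variable $m$ is bounded away from zero, and*
$$\frac{\hat L}{L^{\rm test}}=(1-m)_+^2+o(1),\qquad L^{\rm test}=\frac{1+o(1)}{\sqrt{2\pi}\,s}\asymp\Big(\frac dN\Big)^{1/3}.$$
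3. *For every $t\ge T_*$, we have $\hat L(t)\le d^{-c}/s(T_*)$.*

The solution of [1] has equal training and test losses, so it fails throughout the range of part 2. The criterion proposed there is $I=\sqrt{(d-1)U/(2N)}$. On the infinite-data solution, $I\asymp s_0^{-2}$, $U\asymp s_0^{-1}$ and $s_0\asymp\sqrt t$ at late times. The criterion thus gives $t\asymp(N/d)^{2/3}$, and the Corollary proves that this is the correct scale for the losses.

The mechanism differs from the one suggested in [1], a tilt of the direction along which the nodes align. A tilt of order one would make $F_\theta(x^\perp)$ of order $s$, which the Theorem excludes. Instead, node $i$ moves along its own vector $\Gamma_i$. These displacements add coherently on a training example and cancel on a fresh one.

## 4 Discussion

One additional order parameter is enough to continue the solution of [1] until the training loss vanishes to leading order. Memorization enters through the ratio $(1-m)_+^2$, and it also changes the growth of the nodes through the term $\lambda UB/4$.

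The result is high-dimensional and does not cover fixed $d$. The upper bound on $N$ ensures that few activations change sign. The condition $\kappa\le1$ includes every fixed $\alpha$, but excludes the extreme lazy limit. We have not optimized the width or the exponent $c$. We do not prove that the training loss reaches exactly zero, nor do we control the test loss after $KT_*$. Our overfitting time concerns losses; the training and test classification errors may separate earlier.

## Appendix A. Explicit calculations

Constants depend only on $\eta$ and $K$, and $d$ is large. We write $X\lesssim Y$ for $X\le CY$. We write $X\prec Y$, or $X=O_\prec(Y)$, for $|X|\le e^{C\sqrt{\log d}}\,Y$. This factor absorbs powers of $\log d$ and is $d^{o(1)}$. Put

$$\varepsilon=d^{-\eta/6},\qquad \phi=1/\sqrt{2\pi}.$$

The assumptions give $\eta\le\frac12$, $\ d^{-1+\eta}\le\lambda\le d^{-\eta}$ and $1/\kappa\le\lambda d^{1-\eta}$.

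### A.1 Calculation of the time scales

Define

$$\gamma=\int_0^tI,\qquad q=e^\gamma,\qquad Q=\kappa q^2,\qquad \ell=(1+(t-t_1)_+)^{-1/2}.$$

**Lemma 1.** *We have $t_1\lesssim\log d$ and $T_*\asymp\lambda^{-2/3}$. On $[0,T]$,*

$$|P|\le|A|\asymp q,\quad |B|\lesssim q\ell^{-2},\quad s\lesssim Q\lesssim1/\ell\lesssim\lambda^{-1/3},\quad q^2\gtrsim1/\ell,$$
$$I\lesssim\ell^2,\quad U\lesssim\ell,\quad m\lesssim\lambda\ell^{-3},\quad \dot s\lesssim Q\ell^2,\quad \lambda s/2\le\dot m\lesssim\lambda Q .$$

*Moreover $\int_0^{t_1}(\sqrt Q+\phi-I)\lesssim1$. For $t\ge t_1$ we have $s\asymp Q\asymp1/\ell$ and*

$$\int_{t_1}^t|2I-\phi s^{-2}|\lesssim1,\qquad \int_{t_1}^t\phi s^{-2}=\log s+O(1).\tag{5}$$

*Proof.* The system is locally Lipschitz along its trajectory and has linear growth. All entries of $A,P,B$ are nonnegative and nondecreasing. Comparison gives $A\ge(\cosh\gamma,\sinh\gamma)$ and $P\ge(\sinh\gamma,\cosh\gamma)$ entrywise. Hence $|A|\gtrsim q$ and $Q\le4s+\kappa$.

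Since $|A|^2-|P|^2$ is nondecreasing, $|P|\le|A|$. It follows that $\dot m\ge\kappa\lambda|A|^2/4\ge\lambda s/2$. Also $\dot s\ge2Is$. The sum $\Sigma$ of the entries of $A+P$ satisfies $\dot\Sigma\le I\Sigma+\lambda U|B|_1/4$, and $|B|_1\le t\Sigma$.

For $t\le\min(t_1,\log^2d)$, these bounds give $\Sigma\le3q$, $Q\le5$ and $m=o(1)$. Thus $I\gtrsim1$, so $Q$ grows exponentially and $t_1\lesssim\log d$. Exponential growth and $\phi-I\lesssim s\lesssim Q$ give the integral bound on $[0,t_1]$. They also give $|B|_1\lesssim\ell^{-2}\Sigma$ at all times.

Let $t_2$ be the time at which $m=\frac12$. On $[t_1,t_2]$ we have $I\asymp s^{-2}$, so $s\gtrsim1/\ell$. Then $\dot m\ge\lambda s/2$ yields $t_2\lesssim\lambda^{-2/3}$.

Consider any interval $[t_1,t']$ with $t'\lesssim\lambda^{-2/3}$ on which $s\gtrsim1/\ell$. There $U\lesssim\ell$, so $\lambda\int U\ell^{-2}\lesssim1$. Consequently $\Sigma\asymp q$ and $s\asymp Q$. Then $\dot Q=2IQ\lesssim1/Q$ gives $Q\lesssim1/\ell$ and $m\lesssim\lambda\ell^{-3}$.

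Taking $t'=t_2$ shows that $t_2\asymp\lambda^{-2/3}$. Afterwards $s\gtrsim\lambda^{-1/3}$ and $\dot m\gtrsim\lambda^{2/3}$. Thus $T_*\asymp\lambda^{-2/3}$, and we may take $t'=T$.

The derivative bounds now follow from (3). Finally, $|2I-\phi s^{-2}|\lesssim\ell^4+\lambda/\ell$ has bounded integral over $[t_1,T]$, and $2I=\dot Q/Q$. This proves (5). ∎

We will often use the consequences

$$\int_0^T\ell^2\lesssim\log d,\quad \int_0^T\sqrt{\lambda\ell}\lesssim1,\quad \sqrt{\lambda\ell}\lesssim\min\{\ell^2,\varepsilon\ell,\varepsilon q\ell^2\},\quad q\lesssim\lambda^{1/3}d^{(1-\eta)/2}.\tag{6}$$

Define the predicted margins by

$$B_n=\int_0^t\bar u_nA,\qquad m_n=\frac{\kappa\lambda}4A\cdot B_n,\qquad \bar z_n=s\xi_n+m_n .$$

The threshold $H$ is nonincreasing, and $0\le m_n\le\min(m,1)$. While $\bar u_n=1$, we have $m_n=m$ and $\bar z_n<1$. Once $\bar u_n$ becomes zero, monotonicity of $s$ and $A$ gives $\bar z_n\ge1$. Thus $\bar u_n\in\partial\sigma(1-\bar z_n)$.

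### A.2 Calculation of the predicted trajectory

We use the standard Gaussian, Hoeffding, Bernstein and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities. Their failure probabilities can be made smaller than any fixed power of $1/d$. This permits union bounds over nodes, examples and times, since each quantity involved depends on time through one of $N+1$ nested sets of examples or through polynomially Lipschitz coefficients. By Markov's inequality, the same estimates hold for a fresh $x^\perp$ outside a set of Gaussian measure $d^{-10}$.

In particular, with high probability:

- The squared norms of $x_n^\perp$ and $w_i^{0\perp}$ are $d+O_\prec(\sqrt d)$, and $x_n^\perp\cdot x_{n'}^\perp\prec\sqrt d$ for $n\ne n'$.
- We have $\xi_n,|\zeta_i|\prec1$, $\ [\zeta\zeta^{\mathsf T}]=\mathrm{Id}+O_\prec(M^{-1/2})$ and $\|\langle xx^{\mathsf T}\rangle\|_{\rm op}\le2$.
- The empirical distribution function of the $\xi_n$ has error $O_\prec(N^{-1/2})$, where $N^{-1/2}\lesssim\ell/\sqrt d$.

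The last fact gives

$$\langle\bar u\rangle\lesssim\ell,\quad \tfrac12\langle\bar u\xi\rangle=I+O_\prec(\ell N^{-1/2}),\quad \langle\bar u(1-\bar z)\rangle=\Phi(s,m)+O_\prec(\varepsilon\ell).\tag{7}$$

A $j\times d$ Gaussian matrix has norm at most $\sqrt j+\sqrt d+\tau$ with probability at least $1-e^{-\tau^2/2}$. Take a union bound over subsets of examples, followed by convex combinations. Simultaneously for all $v\in[-1,1]^N$, we obtain

$$\|\langle|v|\,xx^{\mathsf T}\rangle\|_{\rm op}\lesssim\lambda+\langle|v|\rangle\log d,\qquad |\langle vx\rangle|\prec\lambda+\langle|v|\rangle .\tag{8}$$

The second bound follows from the first by Cauchy–Schwarz.

For $u\in[0,1]^N$, define the potential $V_u(w)=\langle uy\,\sigma(w\cdot x)\rangle$. Put

$$k=\tfrac12\langle\bar u\,y\,x^\perp\rangle,\qquad V^\circ(w)=V_{\bar u}(w)-k\cdot w .$$

**Lemma 2.** *With high probability, the following hold for all $i$, $n$ and $t\le T$.*

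*(a) $|k|+|\Gamma_i|\lesssim\sqrt{\lambda\ell}$. The products $w_i^0\cdot k$, $w_i^0\cdot\Gamma_i$ and $x_n\cdot\Gamma_i$ are $O_\prec(\sqrt{\lambda\ell})$.*

*(b) $|\bar a_i|+|\bar w_i-w_i^{0\perp}|\prec q$ and $\dot{\bar a}_i-\bar w_i\cdot\bar G_i\prec\varepsilon q\ell^2$.*

*(c) $\operatorname{Lip}(V^\circ)\le I+C\sqrt{\lambda\ell\log d}$.*

*(d) $y_nF_{\bar\theta}(x_n)-\bar z_n\prec\varepsilon$, and $\mathbb E|F_{\bar\theta}(x^\perp)|\prec\varepsilon$ for a fresh input.*

*Proof.* (a) Condition on $w_i^0$ and all the $\xi_n$. The labels are independent symmetric signs, so the vectors $y_nS_{in}x_n^\perp$ are independent standard Gaussians in the orthogonal complement of $w^*$. The same holds for the vectors $y_nx_n^\perp$. Both $\Gamma_i$ and $k$ are therefore sums of $O(N\ell)$ such vectors, divided by $2N$. Gaussian tail bounds give the claims. In $x_n\cdot\Gamma_i$ we separate the $n$-th term, which is $O(\lambda)$.

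(b) The first bound follows from (a) and (6). For $t'\le t$, the vectors $\Gamma_i(t')-\Gamma_i(t)$ and $\Gamma_i(t)$ are conditionally independent. Hence

$$\Gamma_i(t')\cdot\Gamma_i(t)=\tfrac\lambda4U(t)+O_\prec(\lambda/\sqrt d).$$

Substitute this into

$$\bar w_i\cdot\bar G_i=I\,P\cdot\zeta_i+w_i^0\cdot\Gamma_i+\int_0^t\bar a_i(t')\,\Gamma_i(t')\cdot\Gamma_i(t)\,dt'.$$

The main terms equal $\dot{\bar a}_i$ by (3). The errors are $O_\prec(\sqrt{\lambda\ell}+q\ell^{-2}\lambda/\sqrt d)$, which is $O_\prec(\varepsilon q\ell^2)$.

(c) Set $X_n=y_nx_n$. Then

$$V^\circ(w)=\tfrac12\langle\bar u\xi\rangle w^\parallel+\tfrac12\langle\bar u\,y\,|w\cdot X|\rangle .$$

Given the $X_n$, the labels are independent symmetric signs. The matrix with rows $\bar u_nX_n$ has squared norm $O(N\ell)$. Indeed, its perpendicular part is Gaussian, and its parallel part contains the smallest $\xi_n$.

Where it exists, the gradient of the second term is $\frac12\langle\bar u\,y\operatorname{sign}(w\cdot X)X\rangle$. There are $e^{O(d\log d)}$ sign patterns. Apply Hoeffding's inequality to each pattern and each vector in a $\frac12$-net of the sphere. The gradient is then uniformly $O(\sqrt{\lambda\ell\log d})$. Equation (7) handles the first term.

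(d) By (a) and (6), $(\bar w_i-w_i^{0\perp})\cdot x_n\prec q$. Replace $\sigma(\bar w_i\cdot x_n)$ by $\frac12(1+S_{in})\bar w_i\cdot x_n$. This affects only nodes with $w_i^0\cdot x_n^\perp\prec q$, whose fraction is $O_\prec(q/\sqrt d)$. The output changes by $O_\prec(Qq/\sqrt d)=O_\prec(\varepsilon)$.

Given the data, the terms $\frac\kappa2\bar a_i(1+S_{in})\bar w_i\cdot x_n$ are i.i.d. Their subexponential norm is $O(QT\sqrt d)=O(d^{3/2})$. Since $M\ge d^6$, their average is within $O_\prec(d^{-3/2})$ of their mean. Using

$$\bar w_i=w_i^{0\perp}+(P\cdot\zeta_i)w^*+\frac1{2N}\sum_{n'}(B_{n'}\cdot\zeta_i)\,y_{n'}S_{in'}x_{n'}^\perp ,$$

this mean equals

$$s\,x_n^\parallel+\frac1d\sum_{n'}y_{n'}m_{n'}\mathcal K_{nn'},\qquad \mathcal K_{nn'}=\frac2\pi\,(x_n^\perp\cdot x_{n'}^\perp)\arcsin\frac{x_n^\perp\cdot x_{n'}^\perp}{|x_n^\perp||x_{n'}^\perp|}.$$

Here $\mathcal K_{nn}=d+O_\prec(\sqrt d)$, and $\mathcal K_{nn'}\prec1$ for $n'\ne n$. The labels are independent of these coefficients and of the $m_{n'}$. Hoeffding's inequality therefore bounds the off-diagonal sum by $O_\prec(\sqrt N/d)=O_\prec(\varepsilon)$. The case $t=0$ handles the subtracted initial output.

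For a fresh $x^\perp$ the calculation is the same, with no linear or diagonal term. On the excluded set of inputs, the bound $|F_{\bar\theta}(x)|\lesssim d|x|$ suffices. ∎

### A.3 Calculation of the force on a typical node

The true multipliers $u(t)$ depend on the whole initialization, so we need an estimate that is uniform in $u$. Set

$$r=\lambda^{1/3}d^{-\eta/4},\qquad \vartheta=r\sqrt d,\qquad \nu(u)=\lambda+r\langle u\rangle,\qquad \mathcal B_i=\{w:|w-w_i^0|\le\vartheta/\log d\}.$$

Then $r\lesssim\varepsilon\ell$, $\ q\lesssim d^{-\eta/4}\vartheta$ and $\vartheta^{-2}\le r$. Write $\partial V_u(w)$ for the set of vectors $\langle uy\chi x\rangle$ with $\chi_n\in\partial\sigma(w\cdot x_n)$.

**Lemma 3.** *There are continuous functions $\Theta(u)\ge0$ and $\mu(u)=O(\sqrt d)$, depending on the data, such that the following holds with high probability. For every $u\in[0,1]^N$, all but a fraction $d^{-4}$ of the nodes are* good for $u$*. This means that, for all $G,G'\in\bigcup_{w\in\mathcal B_i}\partial V_u(w)$,*

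$$|G-G'|+\big|G^\parallel-\tfrac12\langle u\xi\rangle\big|+\big||G^\perp|-\Theta(u)\big|\prec\nu(u),$$
$$V_u(w_i^0)-\mu(u)\prec\langle u\xi\rangle+\Theta(u)+\nu(u).$$

*Proof.* Fix the data and $u$, and let $w$ be standard Gaussian. We use the Maurey–Pisier inequality [15]: for Lipschitz $f$ and $p\ge2$,

$$\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,\|\nabla f\|_{L^p}.$$

We take $p=\log d$ or $2\log d$.

Let $\psi_1(z)=\min\{1,(2-|z|)_+\}$ and $Z(w)=\langle u\,\psi_1(w\cdot x/\vartheta)^2\rangle^{1/2}$. Then $\mathbb EZ^2\lesssim r\langle u\rangle$. By (8), $\operatorname{Lip}(Z)^2\prec\vartheta^{-2}(\lambda+\langle u\rangle)$. Hence $\|Z^2\|_{L^p}\prec\nu(u)$.

Let $\psi_2(z)=\min\{1,(1+z)_+/2\}$ and $G_u(w)=\langle uy\,\psi_2(w\cdot x/\vartheta)x\rangle$. By (8), the Jacobian of $G_u$ has norm $O_\prec(\lambda+Z^2)$. Thus $G_u^\parallel$ and $|G_u^\perp|$ are within $O_\prec(\nu(u))$ of their means in $L^p$. The first mean is $\frac12\langle u\xi\rangle$, because $\psi_2(z)+\psi_2(-z)=1$. Call the second mean $\Theta(u)$.

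Now let $|w'-w|\le\vartheta/\log d$. A gate at $w'$ can differ from $\psi_2(w\cdot x_n/\vartheta)$ only if $|w\cdot x_n|\le\vartheta$ or $|(w'-w)\cdot x_n|\ge\vartheta$. By (8), the fraction $f$ of examples of the second kind satisfies

$$f\vartheta^2\lesssim(\vartheta/\log d)^2(\lambda+f\log d),$$

so $f\le\lambda$. Using (8) again, every $G\in\partial V_u(w')$ satisfies

$$|G-G_u(w)|\prec\lambda+Z(w)^2.\tag{9}$$

In particular $\|\nabla V_u\|_{L^p}\prec\langle u\xi\rangle+\Theta(u)+\nu(u)$. The Maurey–Pisier inequality gives the same bound for $V_u-\mu(u)$, where $\mu(u)=\mathbb EV_u$.

By Markov's inequality, the four bounds on $Z^2$, $G_u^\parallel$, $|G_u^\perp|$ and $V_u$ hold at $w_i^0$ except with probability $4d^{-5}$. The probability that they fail for at least $Md^{-4}$ nodes is at most $(4e/d)^{Md^{-4}}\le e^{-d^2}$.

A sup-norm $d^{-5}$-net of $[0,1]^N$ has $e^{O(N\log d)}=e^{o(d^2)}$ points. Passing to the nearest net point changes all these quantities by $O(d^{-4})$, which is less than $\lambda$. A union bound and (9) finish the proof. ∎

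Suppose that node $i$ is good for $\bar u$. At $w_i^{0\perp}$, the perpendicular gradient of $V_{\bar u}$ is exactly $k+\Gamma_i$, and $V^\circ(w_i^{0\perp})=w_i^{0\perp}\cdot\bar G_i$. Also $\nu(\bar u)\lesssim\varepsilon\ell^2$. Lemma 3 and (7) therefore give

$$V^\circ(w)=w\cdot\bar G_i+O_\prec(\varepsilon\ell^2|w-w_i^{0\perp}|),\qquad w\in\mathcal B_i.\tag{10}$$

### A.4 Calculation of the output near the predicted trajectory

For any parameter $\theta$ and time $t$, put

$$D=\theta-\bar\theta(t),\qquad \omega=\varepsilon+\|D\|/q,\qquad g=F_\theta-F_{\bar\theta},$$
$$\mathcal C_0=\hat L(\theta)-\langle\bar u(1-z)\rangle=\langle(1-\bar u)(1-z)_++\bar u(z-1)_+\rangle .$$

**Lemma 4.** *With probability $1-o(1)$, the following hold for all $t\le T$ and all $\theta$ with $\|D\|\le q$.*

*(a) $\hat L(\theta)=\Phi(s,m)+\mathcal C_0+O_\prec(\omega\ell)$.*

*(b) Outside a set of $x^\perp$ of measure $d^{-5}$, for all $|x^\parallel|\le\log d$,*
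$$F_\theta(x)-F_\theta(x^\perp)-s\,x^\parallel\prec Q\omega|x^\parallel| .$$
*For every $x$, the left side is $O(Q|x^\parallel|)$.*

*(c) If $t\ge t_1$ and $\delta\in\{1,\varepsilon^{1/5}\}$, then*
$$\mathbb E|g(x^\perp)|\prec\delta+s\,\mathcal C_0/\delta+\omega\delta^{-3/2}.$$

*Proof.* (a) Lemma 2 gives $\operatorname{Lip}(V_{\bar u})\prec\ell^2$ and $V_{\bar u}(\bar w_i)\prec q\ell^2$. Hence

$$\langle\bar uyg\rangle=\kappa\big[a\big(V_{\bar u}(w)-V_{\bar u}(\bar w)\big)+(a-\bar a)V_{\bar u}(\bar w)\big]\prec Q\ell^2\omega\lesssim\omega\ell .$$

Combine this with Lemma 2(d) and (7).

(b) The derivative of $\kappa[a\sigma(w\cdot x)]$ along $w^*$ is $\kappa[aw^\parallel\mathbf 1\{w\cdot x>0\}]$, which is always $O(Q)$. Replacing $aw^\parallel$ by $\bar a\bar w^\parallel$ costs $O(Q\omega)$.

Next replace the gate by $\mathbf 1\{w^0\cdot x^\perp>0\}$. The fraction of gates that change is at most

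$$\big[\mathbf 1\{|w^0\cdot x^\perp|\le\vartheta\}\big]+\vartheta^{-2}\big[((w-w^{0\perp})\cdot x)^2\big]\prec r+q^2/\vartheta^2\lesssim\varepsilon .$$

Here we used DKW and the tail bound for a Gaussian quadratic form, outside the stated set of inputs. Since $\kappa\bar a_i\bar w_i^\parallel\prec Q$, this replacement costs $O_\prec(Q\varepsilon)$.

The remaining average is $s+O_\prec(Q/\sqrt M)$, by independence of $\zeta_i$ and $w_i^{0\perp}$. Subtract the same estimate for the initial network and integrate in $x^\parallel$.

(c) Choose a dyadic interval $J\subset[H,H+\delta/s]$ of length at least $\delta/(4s)$. Only $O(\delta^{-1}\log d)$ intervals can occur. Since $J\subset[0,2]$, its probability $p_J=\mathbb P(\xi\in J)$ satisfies $p_J\asymp\delta/s\gtrsim\lambda$.

For $\xi_n\in J$, we have $\bar u_n=0$ and $\bar z_n\le1+\delta$. Lemma 2(d) and DKW give

$$\langle\mathbf 1_J(-yg)_+\rangle\le\mathcal C_0+O_\prec(\delta p_J).\tag{11}$$

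To transfer this bound to the population, consider the class

$$\mathcal F=\{\pm\sigma(w_i^0\cdot x):i\le M\}\cup\{\mathbf 1\{w\cdot x>0\}\,v\cdot x:\ w\in\mathbb R^d,\ |v|\le1\}.$$

It does not depend on the data. Write

$$g=\kappa\big[(a-\bar a)\sigma(w^0\cdot x)+(a-\bar a)\big(\sigma(\bar w\cdot x)-\sigma(w^0\cdot x)\big)+a\big(\sigma(w\cdot x)-\sigma(\bar w\cdot x)\big)\big].$$

Express each difference of activations as an integral along a segment. By Cauchy–Schwarz, $g$ is a mixture of elements of $\mathcal F$ with total weight $O_\prec(Q\omega)$.

Let $X_J$ be the matrix of examples with $\xi_n\in J$. Then $\mathbb E\|X_J\|_{\rm op}\lesssim\sqrt{Np_J}$. Hoeffding's inequality, with the pattern count and net of Lemma 2(c), bounds the Rademacher average of $\mathbf 1_J\mathcal F$ by $O_\prec(\sqrt d\,\|X_J\|_{\rm op}/N)$. The $M$ functions $\sigma(w_i^0\cdot x)$ obey the same bound, because $|w_i^0|\lesssim\sqrt d$.

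By symmetrization and contraction [16], the expected uniform deviation of $\mathbf 1_J(-yf)_+$, over mixtures $f$ of weight one, is at most four times this average. It is therefore $O_\prec(\sqrt{\lambda p_J})$. Apply Markov's inequality with factor $\delta^{-1}\log^2d$, and take a union bound over $J$. Positive homogeneity and (11) give

$$\mathbb E\big((-yg)_+\mid\xi\in J\big)\prec\delta+\frac{s\,\mathcal C_0}\delta+\frac{Q\omega}\delta\sqrt{\frac\lambda{p_J}}\lesssim\delta+\frac{s\,\mathcal C_0}\delta+\omega\delta^{-3/2}.$$

The last step uses $\lambda s^3\lesssim1$.

Part (b), applied to $\theta$ and $\bar\theta$, lets us replace $g(x)$ by $g(x^\perp)$ at cost $O_\prec(\omega)$. Finally, $y$ is a symmetric sign independent of $(\xi,x^\perp)$, so the resulting conditional expectation is $\frac12\mathbb E|g(x^\perp)|$. ∎

### A.5 Derivation of the Theorem

Work on the events of Lemmas 2–4 and fix any solution. The rest of the argument is deterministic. Define

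$$\mathcal C=\langle|u-\bar u|\,(|z-1|+|\bar z-1|)\rangle,\qquad \rho=\ell^2+\mathcal C/Q .$$

Since $u_n\in\partial\sigma(1-z_n)$ and $\bar u_n\in\partial\sigma(1-\bar z_n)$, we have

$$\langle(u-\bar u)(z-\bar z)\rangle=-\mathcal C,\qquad 0\le\mathcal C_0\le\mathcal C.\tag{12}$$

Before $t_1$, every example with $s\xi_n\le\frac12$ has $|\bar z_n-1|\ge\frac14$, and the others form a fraction $O(s)=O(Q)$. After $t_1$, every example with $s\xi_n\ge2$ has $|\bar z_n-1|\ge1$, and the others form a fraction $O(\ell)$. Hence

$$\langle|u-\bar u|\rangle\lesssim Q\rho,\qquad \nu(u)\lesssim\varepsilon\rho.\tag{13}$$

Call a node *good at time $t$* if it is good for both $u(t)$ and $\bar u(t)$, and *bad* otherwise. Call it *exceptional* if it is bad on a subset of $[0,T]$ of measure greater than $1/d$. The other nodes are *ordinary*. By Fubini's theorem, the exceptional fraction is at most $2d^{-3}T\le d^{-2}$.

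Let $T'\le T$ be the largest time such that, throughout $[0,T']$,

$$\frac{\|D\|^2}{q^2}+\int_0^t\frac{\mathcal C}Q\le\sqrt\varepsilon,\qquad w_i\in\mathcal B_i\ \text{ for every ordinary }i.\tag{14}$$

Steps 1–3 improve both conditions on $[0,T']$. Note that $\int_0^{T'}\rho\lesssim\log d$.

**Step 1: the growth rate.** Define

$$\Lambda=\max\{I,\tfrac12\langle u\xi\rangle\}+\Theta(u)+C\sqrt{\lambda\ell\log d}+\sqrt\varepsilon\,\rho,$$

with $C$ large. By Lemmas 2 and 3, $\Lambda$ bounds $|\bar G_i|$ and $\operatorname{Lip}(V^\circ)$. It also bounds every element of $\partial V_u$ on $\mathcal B_i$ when $i$ is good. We claim that

$$\int_0^{T'}(\Lambda-I)\lesssim\sqrt{\log d}.\tag{15}$$

The last two terms of $\Lambda$ satisfy this bound by (6) and (14).

*The parallel term.* Before $t_1$, we have $\frac12\langle u\xi\rangle\le\phi+O_\prec(N^{-1/2})$, so its excess over $I$ has bounded integral by Lemma 1.

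After $t_1$, put $\delta=1/\log d$. If $s\xi_n>1+\delta$, then $\bar u_n=0$ and $\bar z_n-1\ge\delta s\xi_n/2$. Therefore

$$\tfrac12\langle u\xi\rangle\le\frac{\phi(1+\delta)^2}{2s^2}+O_\prec(\varepsilon\ell^2)+\frac{\mathcal C}{\delta s}.$$

By (5) and (14), the excess over $I$ again has bounded integral.

*The perpendicular term before $t_1$.* Evaluate $\partial V_u$ at $w_i^{0\perp}$ for a good node. Its perpendicular part is $k+\Gamma_i+O(\langle|u-\bar u|\rangle^{1/2})$. Thus

$$\Theta(u)\lesssim\sqrt\lambda+\sqrt Q+\sqrt{\mathcal C}+\sqrt\varepsilon\rho .$$

This has bounded integral, by Lemma 1 and $(\int\sqrt{\mathcal C})^2\le\int Q\int\mathcal C/Q$.

*The perpendicular term after $t_1$.* We show that the motion of $a$ and $w^\parallel$ uses almost all the dissipated energy. Lemma 4(a) gives

$$\hat L\le\phi/s+\mathcal C+O_\prec(\varepsilon^{1/4}\ell).$$

Integrate (2) by parts, using $\dot s\lesssim\ell\asymp1/Q$ and $\hat L\le1$:

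$$\int_{t_1}^ts\,\kappa\|\dot\theta\|^2\le\hat L(t_1)+\int_{t_1}^t\hat L\,\dot s\le\phi\log s+O(1).\tag{16}$$

Let $R^2=\kappa(\|a\|^2+\|w^\parallel\|^2)$. By (14) and $|A|^2+|P|^2\ge2A\cdot P$,

$$(4-O(\varepsilon^{1/4}))s\le R^2\lesssim s .$$

Cauchy–Schwarz and completing a square give

$$s\,\kappa(\|\dot a\|^2+\|\dot w^\parallel\|^2)\ge s\dot R^2\ge4\phi\frac{\dot R}R-\frac{4\phi^2}{sR^2}.$$

By (5), the integral of the right side is at least $2\phi\log s-\phi\log s-O(1)$. Subtracting this from (16) yields

$$\int_{t_1}^{T'}s\,\kappa\|\dot w^\perp\|^2\lesssim1 .$$

Every good ordinary node has $|G_i^\perp|\ge\Theta(u)-\sqrt\varepsilon\rho$. By (14), these nodes contribute at least a constant times $q^2$ to $\|a\|^2$. Consequently

$$\int_{t_1}^{T'}s^2\big(\Theta(u)-\sqrt\varepsilon\rho\big)_+^2\lesssim1 .$$

Cauchy–Schwarz and (5) now give $\int_{t_1}^{T'}\Theta(u)\lesssim\sqrt{\log d}$. This proves (15).

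In particular, for $t'\le t\le T'$,

$$\exp\int_{t'}^t\Lambda\prec\frac{q(t)}{q(t')},\qquad \int_0^t\Lambda\lesssim\log d.\tag{17}$$

**Step 2: ordinary nodes.** At a good time, an ordinary node satisfies

$$|\dot a_i-\mu(u)|\le\Lambda|w_i-w_i^0|+O_\prec(\Lambda),\qquad |\dot w_i|\le\Lambda|a_i|.$$

At a bad time, both left sides are $O(\sqrt d)$, by (2) and (14). The bad times thus contribute $O(d^{-1/2})$ in total.

Put $b(t)=\int_0^t\mu(u)$. Integrate the first inequality and average it over ordinary nodes. By (14) and Lemma 2(b), $\|a\|+\|w-w^0\|\prec q$, so $b\prec q$.

The quantity $Y_i=|a_i-b|+|w_i-w_i^0|$ then satisfies $\dot Y_i\le\Lambda Y_i+O_\prec(\Lambda q)$ at good times. Gronwall's inequality and (17) give

$$|a_i|+|w_i-w_i^0|\prec q\qquad\text{for every ordinary }i.\tag{18}$$

Since $q\lesssim d^{-\eta/4}\vartheta$, both $w_i$ and $\bar w_i$ lie strictly inside $\mathcal B_i$.

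**Step 3: stability.** Write $D_i=(D_i^a,D_i^w)$. Set $\Psi_i=\frac12|D_i|^2$ for ordinary nodes and $\Psi_i=\frac12a_i^2$ for exceptional nodes. Define

$$W=V_u-V^\circ,\qquad \Pi_i=a_iW(w_i)-\bar a_iW(\bar w_i).$$

For an ordinary node, direct expansion and Lemma 2(b) give

$$\dot\Psi_i=(a_iw_i-\bar a_i\bar w_i)\cdot(G_i-\bar G_i)+D_i^a\,D_i^w\cdot(G_i+\bar G_i)+O_\prec(\varepsilon q^2\ell^2).$$

Suppose that the node is good. We have $V_u(w_i)=w_i\cdot G_i$. Integrating along the segment from $w_i$ to $\bar w_i$, Lemma 3 gives $V_u(\bar w_i)=\bar w_i\cdot G_i+O_\prec(q\nu(u))$. Together with (10), (13) and (18), this yields

$$\dot\Psi_i\le\Pi_i+2\Lambda\Psi_i+O_\prec(\varepsilon q^2\rho).$$

If an ordinary node is bad, then $|\dot\Psi_i|+|\Pi_i|\lesssim d$ by (18).

For an exceptional node,

$$\dot\Psi_i=a_iV_u(w_i)=\Pi_i+a_iV^\circ(w_i)+\bar a_iW(\bar w_i).$$

The last term is $O(d)$. By (2), $|a_i||w_i|\le a_i^2+|w_i^0|^2/2$. Since $\operatorname{Lip}(V^\circ)\le\min(\Lambda,1)$, we obtain

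$$\dot\Psi_i\le\Pi_i+2\Lambda\Psi_i+O(d).$$

No bound on the size of an exceptional node is needed here.

Bad and exceptional nodes form a fraction $O(d^{-2})$, and $d^{-1}\lesssim\varepsilon\ell^2$. Averaging the three cases gives

$$[\dot\Psi]\le[\Pi]+2\Lambda[\Psi]+O_\prec(\varepsilon q^2\rho).\tag{19}$$

By definition,

$$\kappa[\Pi]=\langle(u-\bar u)yg\rangle+\kappa\,k\cdot[aw-\bar a\bar w].$$

By Lemma 2(d), (12) and (13), the first term is $-\mathcal C+O_\prec(\varepsilon Q\rho)$.

Before $t_1$, Lemma 2(a) and (14) bound the second term by $O_\prec(Q\sqrt\lambda)$. After $t_1$, use the identity

$$g(x^\perp)-g(-x^\perp)=\kappa[aw-\bar a\bar w]\cdot x^\perp .$$

Lemma 4(c) with $\delta=1$ shows that the perpendicular part of $\kappa[aw-\bar a\bar w]$ has norm $O_\prec(1+s\,\mathcal C)$. Also $|k|\lesssim\varepsilon\ell$. In both cases, the second term is $O_\prec(\varepsilon Q\rho)$.

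Thus $Y=[\Psi]/q^2$ satisfies

$$\dot Y+\mathcal C/Q\le2(\Lambda-I)Y+O_\prec(\varepsilon\rho),\qquad Y(0)\prec d^{-2}.$$

By (2), exceptional nodes satisfy $|D_i|^2\lesssim a_i^2+d$. Hence $\|D\|^2\lesssim[\Psi]+d^{-1}$. Gronwall's inequality and (15) give

$$\frac{\|D\|^2}{q^2}+\int_0^t\frac{\mathcal C}Q\prec\varepsilon.\tag{20}$$

Equations (18) and (20) strictly improve (14). By continuity $T'=T$, which proves part 1.

**Step 4: training loss.** Fix $t\le T$ and consider the preceding interval of length $\sqrt\varepsilon\,\ell(t)^{-2}$. If it lies in $[0,T]$, then (20) provides a time $t'$ in it with $\mathcal C_0(t')\prec\sqrt\varepsilon\,\ell$. Otherwise take $t'=0$, where $\mathcal C_0=0$.

On $[t',t]$, the function $\ell$ changes by at most a constant factor. By Lemma 1,

$$\Big|\frac d{dt}\Phi(s,m)\Big|=U\dot m+2I\dot s\lesssim\ell^3 .$$

Since $\hat L$ is nonincreasing, Lemma 4(a) at time $t'$ gives

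$$\hat L(t)\le\hat L(t')\le\Phi(s(t),m(t))+O_\prec(\sqrt\varepsilon\,\ell).$$

Lemma 4(a) at time $t$ gives the matching lower bound. This proves part 2, and also shows that $\mathcal C_0(t)\prec\sqrt\varepsilon\,\ell$.

**Step 5: test performance.** Let $t\ge t_1$. Lemma 4(c) with $\delta=\varepsilon^{1/5}$, together with Lemma 2(d), gives

$$\mathbb E|F_\theta(x^\perp)|\prec\varepsilon^{1/5}=d^{-\eta/30}.$$

By Lemma 4(b), outside an event of probability $2d^{-5}$,

$$yF_\theta(x)=(1+O_\prec(\sqrt\varepsilon))\,s\xi+yF_\theta(x^\perp).$$

Both the capped loss and the misclassification indicator are monotone functions of the margin, with total variation one. The variable $\xi$ has bounded density and is independent of $x^\perp$. For either function, shifting the margin by $\pm|F_\theta(x^\perp)|$ therefore changes the expectation by $O(\mathbb E|F_\theta(x^\perp)|/s)$. The relative error in the slope changes it by $O_\prec(\sqrt\varepsilon/s)$.

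At margin $s\xi$, the two expectations are $\Phi(s,0)$ and $0$. This proves part 3. ∎

### A.6 Derivation of the Corollary

Let $t=o(T_*)$ and put $\iota=\lambda(\log d+\ell^{-3})=o(1)$. The homogeneous part of the equations for $(A,P)$ has propagator norm $q(t)/q(t')$, and the forcing is $O(\lambda q/\ell)$. Variation of constants gives

$$|A-(\cosh\gamma,\sinh\gamma)|+|P-(\sinh\gamma,\cosh\gamma)|\lesssim q\iota .$$

Also $m\lesssim\iota$. Hence $\dot\gamma=(1+O(\iota))I_0(\gamma)$, where $\dot\gamma_0=I_0(\gamma_0)$ is the equation of [1].

It follows that $\gamma(t)=\gamma_0(\tilde t)$, with $|\tilde t-t|\lesssim\int_0^t\iota=o(\ell^{-2})$. Since $I_0(\gamma)\asymp\min\{1,(\kappa e^{2\gamma})^{-2}\}$, the function $I_0$ is $O(\ell^2)$ within distance one of $\gamma(t)$. Therefore $\gamma(t)-\gamma_0(t)=o(1)$.

Moreover, Lemma 2(a) gives

$$\|\bar w^\perp-w^{0\perp}\|\lesssim q\int_0^t\sqrt{\lambda\ell}=o(q).$$

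Part 1 now follows from the Theorem.

For part 2, Lemma 1 gives $s\asymp\lambda^{-1/3}$ and $m\ge\frac\lambda2\int_0^ts\gtrsim1$, with constants depending on $b$. As $s\to\infty$, uniformly in $m\ge0$,

$$\Phi(s,m)=(1+o(1))\,\frac{(1-m)_+^2}{\sqrt{2\pi}\,s}.$$

Apply parts 2 and 3 of the Theorem. Finally, part 3 follows from $\Phi(s(T_*),1)=0$ and the monotonicity of $\hat L$. ∎
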